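# Statistical estimation of the number of nodes through one-way gossip

Claude

*Autonomous unpublished manuscript*

**Abstract**—The size of an anonymous network can be estimated by averaging locally generated random numbers. We ask what accuracy is possible when the exact average is replaced by one-way gossip, where the receiver of a packet moves halfway towards the sender and nothing is acknowledged. We assume that each packet carries one scalar, that the directions of the delivered packets are independent and equiprobable, and that the iterations are run to convergence in exact arithmetic. We show that one gossiped scalar is then worth one range consensus, which needs two scalars. For every data distribution, the consensus value can be simulated from the range of a uniform sample without knowing the network size. Conversely, suitable very heavy-tailed data reproduce the law of the range to any accuracy, uniformly in the size. With $M$ scalars per sensor, the infimum over all data distributions and estimators of the worst-case relative mean square error for the inverse size is therefore $1/(2M+1)$, against $1/(M+1)$ for max consensus. The main tool is an identity between randomly weighted averages and free convolution powers.

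**Index Terms**—sensor networks, number of sensors, asymmetric gossip, packet loss, range consensus, free convolution

## I. INTRODUCTION

Many distributed algorithms need the number $S$ of participating sensors, and it is often desirable to obtain it without identifiers or leaders. Varagnolo, Pillonetto and Schenato [1] proposed to let every sensor draw $M$ random scalars, run a consensus algorithm on each of them, and infer $S^{-1}$ from the results. They found a relative Mean Square Error (MSE) of $2/M$ for the average of Gaussian data and of $1/M$ for the maximum. They also examined, by simulation, the range of uniform data.

Their scheme tolerates packet losses provided that the consensus value is unaffected. This proviso is harmless for the maximum, but restrictive for the average. The simplest averaging rule that needs no acknowledgments is asymmetric gossip [2], which converges to a *randomly weighted* mean. How much can this random mean reveal about $S$, if the data distribution and the estimator are chosen optimally?

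Earlier work on size estimation mostly concerns exactly computed functions. For the exact average, Bernoulli data give an error that decays exponentially in $M$ [3]. That method reads the denominators of the averages, so it needs exactly equal weights. For order statistics, the relative variance is about $1/M$ with $M$ stored values, and optimal estimators are known [4]. Limits per bit are studied in [5].

For one-way gossip, the variance of the consensus value is analyzed in [2], [6] and [7], and the last of these shows that its order is the same on all regular graphs. The weights evolve as in the mass exchange models of statistical physics, where explicit stationary laws are known for uniform [8] and, in mean field, for halving [9] exchanges. Means with Dirichlet weights are surveyed in [10]. To the best of our knowledge, these works do not address the information that the random mean carries about the number of its terms.

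We answer the question by showing that the optimized gossip scheme has the same performance as the range consensus of [1], with half as many scalars. The upper limit on the information comes from a mixture identity (Prop. 3), whose proof uses the free convolution powers of Nica and Speicher [11]. An explicit family of data distributions approaches this limit (Prop. 2). As in [1], resources are counted in real scalars, not in bits or time.

Sec. II states the problem and works out two examples. Sec. III treats arbitrary data distributions, and Sec. IV derives the optimal performance. Sec. V explains the choice of the midpoint, and Sec. VI concludes. Proofs are in the Appendix.

## II. NUMBER OF SENSORS ESTIMATION WITH ONE-WAY GOSSIP

### A. Problem formulation

The network has $S\ge2$ sensors. Following [1], the strategy has three steps:

1. Sensor $i$ sets $x_{i,m}=y_{i,m}$ for $m=1,\dots,M$. The $y_{i,m}$ are i.i.d. with a law $p$ that does not depend on $S$. Any probability measure on $\mathbb R$ is allowed.
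2. The sensors exchange packets, each containing an index $m$ and the corresponding scalar. When $i$ receives $x_{j,m}$ from $j$, it sets
$$x_{i,m}\leftarrow\tfrac12\,(x_{i,m}+x_{j,m}).\tag{1}$$
The sender keeps its state, and a lost packet has no effect.
3. The consensus values $f_1,\dots,f_M$ are mapped to an estimate $\Psi(f_1,\dots,f_M)$ of $S^{-1}$.

The *schedule* is the sequence that lists, for each delivered packet, its undirected link and its index. We assume throughout:

- **A1.** The schedule is independent of the data. For each $m$, the links used infinitely often with index $m$ connect all the sensors.
- **A2.** Given the schedule and the data, the directions of the delivered packets are independent and equiprobable.

For example, take a connected graph where every sensor sends every index to every neighbor at the ticks of independent unit-rate Poisson clocks. Both assumptions hold if packets are lost independently, with a probability smaller than one that may depend on the link but not on the direction.

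We write $F_{\rm gos}$ for step 2, and use the indexes
$$J(p,F,\Psi):=\mathbb E\big[(S^{-1}-\Psi)^2\big],\qquad \bar J(p,F,\Psi):=\sup_{S\ge2}S^2J(p,F,\Psi).\tag{2}$$
Estimators may be randomized. By Jensen's inequality, averaging over the extra randomness gives a deterministic estimator with no larger $J$.

The following elementary fact, in the spirit of [8], [9], removes the topology and the losses from the problem.

**Proposition 1.** *Almost surely, the states with index $m$ converge to $f_m=\sum_i\rho_{i,m}y_{i,m}$. The $M$ weight vectors are uniform on the probability simplex, and are independent of each other and of the data.*

Hence $f_1,\dots,f_M$ are i.i.d., and we often omit the index $m$.

Our benchmark is range consensus $F_{\rm ran}$ with data $\mathcal U[0,1]$. It uses $2M$ scalars to compute the $M$ ranges $r_m=\max_iy_{i,m}-\min_iy_{i,m}$. These are sufficient for $S$ and have the $\mathrm{Beta}(S-1,2)$ density [1, Sec. V-B]
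$$\beta_S(r)=S(S-1)\,r^{S-2}(1-r),\qquad 0\le r\le1.\tag{3}$$

### B. Motivating example 1: Arcsine + gossip + unbiased estimation

Let $y_i=\cos(\pi U_i)$ with $U_i\sim\mathcal U[0,1]$. Write $\rho_i=E_i/\sum_jE_j$, where the $E_i$ are independent unit exponentials. The variables $E_i(1\pm y_i)/2$ are independent $\mathrm{Gamma}(1/2,1)$. Hence $(1+f)/2\sim\mathrm{Beta}(S/2,S/2)$, a known identity [10], [12].

The density of $w=\operatorname{artanh}f$ is then proportional to $(\cosh w)^{-S}$. Integration by parts gives $\mathbb E[g(w)\tanh w]=S^{-1}\mathbb E[g'(w)]$. Choosing $g(w)=w$ and $g(w)=w^2\tanh w$, we obtain
$$\mathbb E[w\tanh w]=\frac1S,\qquad \operatorname{var}(w\tanh w)=\frac1{S^2}+\frac1S\,\mathbb E\Big[\frac{w^2}{\cosh^2w}\Big].$$
For $w\ne0$ we have $0<w^2/\cosh^2w<w\tanh w$. Therefore the estimator
$$\Psi=\frac1M\sum_{m=1}^Mf_m\operatorname{artanh}f_m\tag{4}$$
is unbiased, and $1/M<S^2J<2/M$ for every $S$.

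### C. Motivating example 2: Factorial levels + gossip + decoding

Fix $0<\delta\le1$, and set $c_0=0$ and $c_\ell=(\ell!)^2$ for $\ell\ge1$. Sensor $i$ draws a unit exponential $\xi_i$ and generates
$$y_i=c_{\ell_i},\qquad \ell_i=\big\lceil 1/(\delta\xi_i^2)\big\rceil.\tag{5}$$
Call this law $p_\delta$. The levels are so far apart that $f$ is nearly the largest datum times its weight, and both factors can usually be recovered.

To decode, find $\hat\ell$ with $c_{\hat\ell-1}<f\le c_{\hat\ell}$, draw $V\sim\mathcal U(0,1)$, and set
$$\hat b=f/c_{\hat\ell},\qquad \hat\xi=\big(\delta(\hat\ell-V)\big)^{-1/2},\qquad \hat r=e^{-\hat\xi}\,(1-\hat b).\tag{6}$$

**Proposition 2.** *For every $S\ge2$, the total variation distance between the law of $\hat r$ and the law (3) is at most $20\,\delta/S^2$.*

### D. Discussion on the motivating examples

The randomness of the weights cannot be ignored. For standard Gaussian data $\mathbb E[f^2]=\sum_i\mathbb E[\rho_i^2]=2/(S+1)$, so the estimator designed for the exact average is wrong by a factor close to two in large networks.

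The first example repairs this with bounded data, and already improves on the exact average of Gaussian data. The second exploits the randomness. The largest datum supplies the information of one max consensus, and its weight, which is of order $1/S$, supplies a second independent measurement.

One might hope that a more elaborate code could recover further weights or further data. The next section shows that this cannot yield more information.

## III. GENERAL CASE: ARBITRARY DATA DISTRIBUTION

Let $p$ have compact support, and let $G(z)=\sum_{n\ge0}\mathbb E[y^n]z^n$. The *free cumulants* of $p$ are the coefficients of the formal series $C(w)=\sum_{n\ge1}\kappa_nw^n$ determined by
$$G(z)=1+C\big(zG(z)\big).\tag{7}$$

We use the following result of Nica and Speicher [11], [13, Lecture 14]. For every $0<\tau\le1$ there is a probability measure $p^{[\tau]}$ with free cumulants $\tau^{n-1}\kappa_n$, supported in the convex hull of the support of $p$. It is the law of the compression of a variable with law $p$ by a free projection of trace $\tau$. When $1/\tau$ is an integer, it is also the law of the average of $1/\tau$ freely independent copies. We let $p^{[0]}$ be the point mass at the mean.

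**Proposition 3.** *For every probability measure $p$ on $\mathbb R$ there is a Markov kernel $K_p$ from $[0,1]$ to $\mathbb R$, not depending on $S$, such that*
$$\mathbb P(f\in A)=\int_0^1K_p(r,A)\,\beta_S(r)\,dr\tag{8}$$
*for every $S\ge2$ and every Borel set $A$. If $p$ has compact support, one can take $K_p(r,\cdot)=p^{[1-r]}$.*

Thus, for bounded data, gossip returns in distribution a free average of $1/(1-r)$ copies of the data, where $r$ is the range of $S$ uniform variables. For all data, $S$ affects the law of $f$ only through $r$. In the terminology of Blackwell [14], range consensus is at least as informative as gossip, whatever $p$ is.

## IV. OPTIMAL PERFORMANCE

Propositions 2 and 3 give the two directions of an equivalence.

**Proposition 4.**

*(a) For every $p$ and every gossip estimator $\Psi$, there is an estimator $\Psi'(r_1,\dots,r_M)$ with the same law as $\Psi$ for all $S\ge2$.*

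*(b) For every estimator $\Psi'(r_1,\dots,r_M)$ and every $0<\delta\le1$, there is a gossip estimator $\Psi$ such that, for all $S\ge2$,*
$$S^2J(p_\delta,F_{\rm gos},\Psi)\le S^2J(\mathcal U[0,1],F_{\rm ran},\Psi')+20M\delta.\tag{9}$$

The joint optimization over $p$ and $\Psi$ can now be solved exactly.

**Proposition 5.** *For every $M\ge1$,*
$$\inf_{p,\Psi}\bar J(p,F_{\rm gos},\Psi)=\min_{\Psi}\bar J(\mathcal U[0,1],F_{\rm ran},\Psi)=\frac1{2M+1}.\tag{10}$$
*The lower bound also holds with $\limsup_{S\to\infty}$ in place of $\sup_{S\ge2}$. If a gossip estimator is unbiased for all $S\ge2$, then*
$$S^2J\ge\frac1{(S+1)^2\chi_S},\qquad \chi_S:=\Big(1+\frac2{(S-1)(S+2)}\Big)^M-1,\tag{11}$$
*and this bound tends to $1/(2M)$ as $S\to\infty$.*

For max consensus with $M$ i.i.d. scalars, the optimal value of $\bar J$ is $1/(M+1)$, as we check at the end of the proof. One-way gossip therefore improves on it by a factor approaching two. The data (5) that achieve this require an enormous dynamic range, so (4) is the more practical design.

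Proposition 5 also shows that no choice of data can restore the exponential accuracy available with exact averages [3].

## V. DISCUSSION FOR DIFFERENT GAINS

Asymmetric gossip is usually defined with a gain $0<q<1$ [2]:
$$x_{i,m}\leftarrow(1-q)\,x_{i,m}+q\,x_{j,m}.\tag{12}$$
A small gain brings the consensus value closer to the true average, and might seem preferable. However, the paradigm of [1] relies on a likelihood that depends on the network only through $S$. For data with finite fourth moment, only the midpoint provides one for all schedules.

**Proposition 6.** *Let $q\in(0,1)$ with $q\ne1/2$. Let $p$ have finite fourth moment and not be a point mass. There are two deterministic schedules on three sensors, both satisfying A1, for which rule (12) under A2 gives different values of $\mathbb E[f^4]$.*

## VI. CONCLUSIONS

Under A1 and A2, we determined the best accuracy with which the consensus values of one-way midpoint gossip can count the sensors. No data distribution makes a gossiped scalar more informative than the range of a uniform sample, and this limit can be approached uniformly in the network size.

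Our results do not cover losses that favor one direction of a link, or packets that carry several scalars, which would then share their weights. The optimal performance with finite precision or a finite number of iterations also remains open.

## APPENDIX

**Proof of Prop. 1.** Condition on the schedule, fix $m$, and let $t$ count the delivered packets with this index.

We first prove convergence from a deterministic initial vector, for any gain $q\in(0,1)$. General results of this kind are in [15]. For convex $\varphi$,
$$\varphi\big((1-q)x_i+qx_j\big)+\varphi\big((1-q)x_j+qx_i\big)\le\varphi(x_i)+\varphi(x_j).$$
By A2, $\sum_i\varphi(x_i(t))$ is therefore a bounded supermartingale, and converges almost surely.

Taking $\varphi(x)=e^{kx}$ for $k=1,\dots,S$, Newton's identities show that the unordered list of states converges. Taking $\varphi(x)=x$ shows that the difference across the active link tends to zero. Each $x_i(t)$ is thus bounded, has vanishing increments and has finitely many limit points, so it converges. By A1 the limits coincide. Applying this to the basis vectors, the update matrices satisfy $A_t\cdots A_1\to\mathbf 1\rho^\top$ for a random probability vector $\rho$.

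Now let $q=1/2$, and let $\mu$ be an independent uniform point of the simplex. Right multiplication of $\mu^\top$ by the update matrix of the link $\{i,j\}$ preserves $\mu_i+\mu_j$ and the other coordinates. The ratio $u=\mu_i/(\mu_i+\mu_j)$ is uniform and independent of these quantities. It becomes $u/2$ or $(1+u)/2$ with equal probability, so it remains uniform and independent of them.

Hence $\mu^\top A_t\cdots A_1$ is uniform on the simplex for every $t$, and so is its limit $\rho^\top$. Different indexes use independent directions, and these are independent of the data. The resulting joint law is the same for every schedule. □

**Proof of Prop. 2.** Let $\xi_{(1)}<\xi_{(2)}$ be the two smallest draws. Then $\xi_{(1)}$ and $\xi_{(2)}-\xi_{(1)}$ are independent exponentials with rates $S$ and $S-1$. Put $W=1/(\delta\xi_{(1)}^2)$ and $L=\lceil W\rceil$, and let $B\sim\mathrm{Beta}(1,S-1)$ be independent of the data. We compare $(\hat\ell-V,\hat b)$ with $(W,B)$ in three steps.

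*Ties.* If two sensors have level $L$, then $\xi_{(1)}^{-2}<\xi_{(2)}^{-2}+\delta$. This implies
$$\xi_{(1)}/\xi_{(2)}>(1+\delta\xi_{(2)}^2)^{-1/2}\ge1-\delta\xi_{(2)}^2/2.$$
Given $\xi_{(2)}$, the ratio has a decreasing density on $(0,1)$. A tie therefore has probability at most
$$\frac\delta2\,\mathbb E[\xi_{(2)}^2]=\delta\Big(\frac1{S^2}+\frac1{S(S-1)}+\frac1{(S-1)^2}\Big)\le\frac{7\delta}{S^2}.$$

*Decoding.* Condition on draws without a tie, and let $\rho_*$ be the weight of the sensor with level $L$. Then
$$f/c_L=\eta+(1-\eta)\rho_*,$$
where $c_L\eta$ is the mean of the other data under their renormalized weights. We have $0\le\eta\le L^{-2}$. Since the weights are uniform on the simplex, $\rho_*\sim\mathrm{Beta}(1,S-1)$ is independent of $\eta$.

Given $\eta$, the density of $f/c_L$ at $b\in(\eta,1)$ is $(S-1)(1-b)^{S-2}/(1-\eta)^{S-1}$. This is at least the density of $B$. Whenever $f/c_L>L^{-2}$, the decoder returns $(\hat\ell,\hat b)=(L,f/c_L)$. The conditional total variation distance between $(\hat\ell,\hat b)$ and $(L,B)$ is thus at most
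$$\mathbb P(B\le L^{-2}\mid L)\le(S-1)L^{-2}\le S\delta^2\xi_{(1)}^4.$$
The last quantity has expectation $24\delta^2/S^3\le12\delta/S^2$.

*Rounding.* The density of $L-V$ is obtained by averaging the density of $W$ over the intervals $(\ell-1,\ell]$. The $L^1$ distance between the two densities is at most the sum of the oscillations of the latter on these intervals.

The variable $\delta W/S^2$ has density $\frac12v^{-3/2}\exp(-v^{-1/2})$, which is unimodal with maximum $27/(2e^3)<1$. The oscillations therefore sum to at most $2\delta/S^2$, and the total variation distance is at most $\delta/S^2$.

The three errors add up to at most $20\delta/S^2$. The map that sends $(\hat\ell-V,\hat b)$ to $\hat r$ sends $(W,B)$ to $e^{-\xi_{(1)}}(1-B)$. This is a product of independent $\mathrm{Beta}(S,1)$ and $\mathrm{Beta}(S-1,1)$ variables, and so has law $\mathrm{Beta}(S-1,2)$. □

**Proof of Prop. 3.** Suppose first that $p$ has compact support. Write $[z^n]$ for coefficient extraction, and let $a_{n,k}=[w^n]\,C(w)^k$.

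By (7), the series $w=zG(z)$ solves $w=z(1+C(w))$. Lagrange inversion gives, for integers $n,s\ge1$,
$$[z^n]\,G(z)^s=\frac s{n+s}\,[w^n]\,(1+C(w))^{n+s}=\frac s{n+s}\sum_{k=1}^n\binom{n+s}k a_{n,k}.\tag{13}$$

For uniform weights and $n_1+\dots+n_S=n$,
$$\mathbb E\Big[\prod_i\rho_i^{n_i}\Big]=\frac{(S-1)!\,\prod_in_i!}{(n+S-1)!}.$$
Expanding $f^n$ by the multinomial theorem and using (13) with $s=S$, we get
$$\mathbb E[f^n]=\frac{n!\,(S-1)!}{(n+S-1)!}\,[z^n]\,G(z)^S=\sum_{k=1}^n\frac{n!\,S!}{k!\,(S+n-k)!}\,a_{n,k}.\tag{14}$$

The cumulant series of $p^{[\tau]}$ is $C(\tau w)/\tau$. Applying (13) to this measure with $s=1$ gives
$$\int x^n\,p^{[\tau]}(dx)=\sum_{k=1}^n\frac{n!}{k!\,(n-k+1)!}\,\tau^{n-k}a_{n,k}.\tag{15}$$
These moments are continuous on $0\le\tau\le1$, and the supports lie in a fixed interval. Hence $\tau\mapsto p^{[\tau]}$ is weakly continuous and defines a Markov kernel.

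For every integer $j\ge0$,
$$\int_0^1(1-r)^j\beta_S(r)\,dr=\frac{(j+1)!\,S!}{(S+j)!}.$$
Set $\tau=1-r$ in (15), integrate against $\beta_S$, and use this formula with $j=n-k$. The result is exactly (14). Compactly supported measures are determined by their moments, so (8) holds.

For general $p$, clip the data to $[-N,N]$. Let $K_N$ and $f^{(N)}$ be the corresponding kernel and consensus value. For each $S$, we have $f^{(N)}\to f$ almost surely. Define probability measures on $[0,1]\times\mathbb R$ by
$$Q_N(dr,dx)=\beta_2(r)\,dr\,K_N(r,dx).$$
Their first marginal is fixed, and their second is the law of $f^{(N)}$ for $S=2$. They are therefore tight. A subsequential weak limit $Q$ has the same first marginal, and disintegrates as $\beta_2(r)\,dr\,K_p(r,dx)$.

For bounded continuous $h$ and every $S\ge2$, the compactly supported case gives
$$\mathbb E\big[h(f^{(N)})\big]=\int\binom S2r^{S-2}h(x)\,Q_N(dr,dx).$$
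The integrand is bounded and continuous. Passing to the limit along the subsequence proves (8). □

**Proof of Prop. 4.** For (a), draw $f_m\sim K_p(r_m,\cdot)$ independently and apply $\Psi$. By Props. 1 and 3, the simulated vector has the law of the gossip output.

For (b), clip $\Psi'$ to $[0,1]$, which does not increase its error, and apply it to $\hat r_1,\dots,\hat r_M$. By Prop. 2, this vector is within total variation distance $20M\delta/S^2$ of $(r_1,\dots,r_M)$. The loss $(S\Psi'-1)^2$ takes values in $[0,S^2]$, so (9) follows. □

**Proof of Prop. 5.** By Prop. 4, it suffices to prove the claims for range consensus.

*Upper bound.* The variable $-\log r$ is distributed as $\xi+\zeta$, where $\xi$ and $\zeta$ are independent exponentials with rates $S$ and $S-1$. Their joint density is $S(S-1)e^{-S(\xi+\zeta)}e^{\zeta}$, so their conditional law given the sum does not depend on $S$. They can thus be simulated from $r$.

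If $E$ is an independent unit exponential, then $\xi$ and $\min\{\zeta,E\}$ are independent exponentials with rate $S$. Summing these over $m$ gives a statistic $T$ with $ST\sim\mathrm{Gamma}(2M,1)$. The estimator $T/(2M+1)$ has $S^2J=1/(2M+1)$ for every $S$.

*Lower bound.* We combine the inequality of Chapman and Robbins [16] with the argument of Hodges and Lehmann [17]. We may assume that $J$ is finite at the sizes considered. The likelihood ratio of size $S+1$ to size $S$ is
$$\Lambda=\prod_{m=1}^M\frac{S+1}{S-1}\,r_m.$$
By (3), under size $S$ it has mean $1$ and variance $\chi_S$.

Put $b_S=S\,\mathbb E_S[\Psi]$ and $d_S=S(b_{S+1}-b_S)$. Then
$$\operatorname{cov}_S(\Psi,\Lambda)=\mathbb E_{S+1}[\Psi]-\mathbb E_S[\Psi]=\frac{d_S-b_S}{S(S+1)},$$
and the Cauchy–Schwarz inequality yields
$$S^2J\ge\frac{(b_S-d_S)^2}{(S+1)^2\chi_S}+(b_S-1)^2.\tag{16}$$
For an unbiased estimator $b_S=1$ and $d_S=0$, which gives (11). Note that $(S+1)^2\chi_S\to2M$.

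Now suppose that $\limsup S^2J$ is finite. By (16), $b_S$ and $d_S$ are eventually bounded. Moreover $\liminf d_S\le0$, since otherwise $b_S$ would diverge like the harmonic series. Along a subsequence, $b_S\to b$ and $d_S\to d\le0$. Thus
$$\limsup_{S\to\infty}S^2J\ge\frac{(b-d)^2}{2M}+(b-1)^2.$$
If $b<0$, the right side exceeds $1$. If $b\ge0$, it is at least $b^2/(2M)+(b-1)^2\ge1/(2M+1)$.

*Comparison with max consensus.* The maximum of data with any law is a fixed function, namely the quantile function, of the maximum of uniform data. For uniform data the argument above applies with $\chi_S=(1+1/(S(S+2)))^M-1$, and gives the lower bound $1/(M+1)$. The estimator $-\sum_m\log f_m/(M+1)$ attains it. □

**Proof of Prop. 6.** Put $\lambda=1-q$. Let $\mu$ be Dirichlet with three parameters equal to $\lambda/q$, and define $H(x)=\mathbb E[(\mu^\top x)^4]$.

*Effect of one packet.* For a link $\{i,j\}$, the variable $Z=(\mu_i-\mu_j)/(\mu_i+\mu_j)$ is symmetric and independent of $\mu_i+\mu_j$. Its second and fourth moments are
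$$v=\frac q{1+\lambda},\qquad \mathbb E[Z^4]=\frac{3vq}{3-\lambda}.$$
If $k$ is the third sensor, then
$$\mu^\top x=\mu_kx_k+\tfrac12(\mu_i+\mu_j)\big(x_i+x_j+Z(x_i-x_j)\big).$$
An update on the link replaces $Z$ in this expression by $\lambda Z\pm q$, with an equiprobable sign. This preserves the first three moments of $Z$. It changes the fourth by
$$6\lambda^2q^2v+q^4-(1-\lambda^4)\frac{3vq}{3-\lambda}=\frac{4vq^3\lambda(\lambda-q)}{3-\lambda}\ne0.$$
The expected change of $H$ is therefore $c\,(x_i-x_j)^4$, with the same constant $c\ne0$ for all links.

For a schedule $\sigma$ satisfying A1 and an initial vector $x$, let $D_\sigma(x)$ be the expected sum of $(x_i-x_j)^4$ over all packets, evaluated just before each update. By the convergence shown for Prop. 1 and bounded convergence,
$$\mathbb E[f^4\mid x(0)=x]=H(x)+c\,D_\sigma(x).\tag{17}$$
In particular $D_\sigma$ is a polynomial. By its definition, $D_\sigma(a\mathbf 1+sx)=s^4D_\sigma(x)$.

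*Long bursts.* Precede $\sigma$ by $n$ uses of the link $\{1,2\}$, and call the new schedule $\sigma_n$. Each use multiplies $x_1-x_2$ by $\lambda$. As $n\to\infty$, both states tend to $u=Bx_1+(1-B)x_2$, where $B\in[0,1]$ has the same law as $1-B$. Hence, with $e_i$ the basis vectors,
$$\lim_{n\to\infty}D_{\sigma_n}(x)=\frac{(x_1-x_2)^4}{1-\lambda^4}+\mathbb E[(x_3-u)^4]\,D_\sigma(e_3).\tag{18}$$

Conditioning on the first direction shows that the law of $B$ is the equal mixture of those of $\lambda B$ and $1-\lambda B$. In particular, $B$ is not $\{0,1\}$-valued. Writing $\gamma_k=\mathbb E[B^k]$, these facts give
$$\gamma_1=\tfrac12,\qquad \gamma_2<\tfrac12,\qquad 4\gamma_3=6\gamma_2-1,\qquad 2\gamma_4=\lambda^4\gamma_4+\mathbb E[(1-\lambda B)^4].\tag{19}$$

*Contradiction.* Suppose that $\mathbb E[f^4]$ is the same for all schedules. By (17), so is $\mathbb E[D_\sigma(y)]$. Average (18) over the data, using dominated convergence. Since $y_3$ is nondegenerate and independent of $u$, we have $\mathbb E[(y_3-u)^4]>0$. Thus $D_\sigma(e_3)$ equals a constant $D$ that does not depend on $\sigma$. By relabeling, $D_\sigma(e_i)=D$ for all $i$ and $\sigma$.

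Equation (18) with $x=e_1$ gives
$$D=\frac1{1-\lambda^4}+\gamma_4D.$$
Next start from $e_3$, use the link $\{2,3\}$ once, and continue with $\sigma_n$. After the first packet the state is $(0,0,\lambda)$ or $(0,q,1)$, with equal probability. Letting $n\to\infty$,
$$D=1+\frac{\lambda^4D}2+\frac12\Big(\frac{q^4}{1-\lambda^4}+\mathbb E[(1-qB)^4]\,D\Big).$$

Eliminating $D$ gives
$$2-\lambda^4-\mathbb E[(1-qB)^4]=(1-\gamma_4)(2-2\lambda^4+q^4).$$
By (19), this is equivalent to $g(q)=g(\lambda)$, where
$$g(s)=\mathbb E[(1-sB)^4]+(1-\gamma_4)s^4=1-2s+6\gamma_2s^2-(6\gamma_2-1)s^3+s^4.$$
But $g(q)-g(\lambda)=3q\lambda(q-\lambda)(2\gamma_2-1)\ne0$, a contradiction. □

## REFERENCES

[1] D. Varagnolo, G. Pillonetto, and L. Schenato. Distributed statistical estimation of the number of nodes in sensor networks. *49th IEEE Conference on Decision and Control*, 2010.

[2] F. Fagnani and S. Zampieri. Asymmetric randomized gossip algorithms for consensus. *17th IFAC World Congress*, pages 9051–9056, 2008.

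[3] D. Varagnolo, G. Pillonetto, and L. Schenato. Distributed cardinality estimation in anonymous networks. *IEEE Transactions on Automatic Control*, 59(3), 2014.

[4] P. Chassaing and L. Gerin. Efficient estimation of the cardinality of large data sets. arXiv:math/0701347, 2007.

[5] S. Pettie and D. Wang. Information theoretic limits of cardinality estimation: Fisher meets Shannon. *53rd ACM Symposium on Theory of Computing*, 2021.

[6] P. Frasca and J. M. Hendrickx. On the mean square error of randomized averaging algorithms. *Automatica*, 49(8), 2013.

[7] P. Berenbrink, C. Cooper, C. Gava, D. Kohan Marzagão, F. Mallmann-Trenn, T. Radzik, and N. Rivera. Distributed averaging in opinion dynamics. *ACM Symposium on Principles of Distributed Computing*, 2023.

[8] R. Rajesh and S. N. Majumdar. Conserved mass models and particle systems in one dimension. *Journal of Statistical Physics*, 99, 2000.

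[9] S. Ispolatov, P. L. Krapivsky, and S. Redner. Wealth distributions in asset exchange models. *European Physical Journal B*, 2, 1998.

[10] J. Pitman. Random weighted averages, partition structures and generalized arcsine laws. arXiv:1804.07896, 2018.

[11] A. Nica and R. Speicher. On the multiplication of free $N$-tuples of noncommutative random variables. *American Journal of Mathematics*, 118(4), 1996.

[12] H. Homei. Uniform random sample and symmetric Beta distribution. arXiv:1309.2779, 2013.

[13] A. Nica and R. Speicher. *Lectures on the Combinatorics of Free Probability*. Cambridge University Press, 2006.

[14] D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24(2), 1953.

[15] B. Touri and A. Nedić. On ergodicity, infinite flow, and consensus in random models. *IEEE Transactions on Automatic Control*, 56(7), 2011.

[16] D. G. Chapman and H. Robbins. Minimum variance estimation without regularity assumptions. *Annals of Mathematical Statistics*, 22(4), 1951.

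[17] J. L. Hodges and E. L. Lehmann. Some applications of the Cramér–Rao inequality. *Second Berkeley Symposium on Mathematical Statistics and Probability*, 1951.
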